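# The ISO Problem Beyond LQG: Bidding Schemes with Vanishing Total Loss for Smooth Convex Agents with Independent Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Independent System Operator (ISO) must balance $M$ stochastic dynamical agents over $T$ periods without access to their models or states. Singh, Kumar and Xie showed that linear quadratic Gaussian (LQG) agents can be coordinated optimally by exchanging deterministic vectors of prices and quantities. We extend this result to heterogeneous agents with linear dynamics, unconstrained controls and independent noises of finite variance. Their costs are convex, strongly convex in the control, and have bounded second and third derivatives.

If the agents bid expected quantities, energy balances exactly and the welfare loss, summed over all agents, is $O(1/M)$. The bound is zero for quadratic costs, and it is linear in $T$ under a stability condition.

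When all higher cost derivatives and noise moments are bounded, one further exchange per period reduces the total loss to $O(M^{1-2r})$, for any fixed $r$ and $T$. The extra message uses cumulants of order at most $r$. Its length is polynomial in $T$ and independent of $M$. The exponent $1-2r$ is optimal among schemes that use only $r$ moments of the noises of quadratic agents.

## I. Introduction

The operator of an electricity grid has to match generation to consumption in every market interval. Generators, thermal loads and storage devices carry a state from one interval to the next, and each is disturbed by events that only its owner sees. The operator would like to coordinate them through prices and still do as well as a controller that knows everything.

In principle this calls for a price at every node of the joint uncertainty tree, whose size is exponential in the horizon and in the number of agents. Singh, Kumar and Xie [1, Theorem 2] showed that the tree is unnecessary for LQG agents. In each period the ISO iterates on one vector of future prices, and each agent answers with the plan of its noise-free model. Their proof rests on certainty equivalence. With nonquadratic costs the same scheme can lose an amount proportional to $M$, as an example in Section VII shows.

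We prove three results for agents with linear dynamics, independent noises, unconstrained controls, and smooth convex costs that are strongly convex in the control. Loss always means the excess cost of the whole system over the centralized optimum. It is not divided by $M$.

- **Expected bids (Theorem 1).** Keep the messages of [1], but let each agent bid the expected consumption of its own stochastic plan. The loss is at most $CT\gamma^2\sigma^4/M$, where $\gamma$ bounds the third derivatives of the costs and $\sigma^2$ the noise variances. Under a stability condition, $C$ does not depend on $T$. The case $\gamma=0$ contains the theorem of [1].
- **Cumulant bids (Theorem 2).** Suppose that all higher derivatives and moments are bounded as well. For fixed $r$ and $T$, one additional exchange of averages per period gives loss $O(M^{1-2r})$.
- **Lower bound (Theorem 3).** Every scheme that uses only $r$ moments of the noises of quadratic agents has worst-case loss $\Omega(TM^{1-2r})$. For $r=1$ the bound matches the stable case of Theorem 1 in $M$ and $T$, and also in $\gamma$ and $\sigma$ when these are at most one.

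## II. System Model

We write $|\cdot|$ for the Euclidean norm and for the norms it induces on matrices and multilinear maps. For a family $a=(a_1,\dots,a_M)$, put
$$\langle a\rangle=\frac1M\sum_i a_i,\qquad \|a\|^2=\langle|a|^2\rangle .$$
The model has the following parts.

1. *Randomness.* The noises $N_i(t)\in\mathbb R^n$ have mean zero and are independent over $i$ and $t$. Their laws may all differ. The noises before time $t$ generate $\mathcal F_t$.

2. *Agents.* Agent $i$ consumes $U_i(t)\in\mathbb R$, with negative values meaning generation. Its state starts at an arbitrary fixed point of $\mathbb R^n$ and obeys
$$X_i(t+1)=A_{i,t}X_i(t)+B_{i,t}U_i(t)+N_i(t),\qquad 0\le t<T. \tag{1}$$

3. *Operating cost.* The cost of the system is
$$J(U)=\mathbb E\sum_{i=1}^M\Big[\sum_{t<T}c_{i,t}(X_i(t),U_i(t))+c_{i,T}(X_i(T))\Big].$$

4. *Energy balance.* A vector $u$ is balanced if $\langle u\rangle=0$. Each $U(t)$ must be balanced almost surely.

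5. *Information.* An agent knows only its own dynamics, costs, noise laws and state, together with the ISO's announcements. As in [1], agents follow the prescribed bidding rule.

The following assumption is in force throughout.

**Assumption 1.** There are $\mu,L>0$ and $\gamma,\sigma\ge0$ such that, for all $i$ and $t$, the functions $c_{i,t}(x,u)-\mu u^2/2$ and $c_{i,T}(x)$ are convex and $C^3$, and
$$|A_{i,t}|,\ |B_{i,t}|,\ |D^2c_{i,t}|\le L,\qquad |D^3c_{i,t}|\le\gamma,\qquad \mathbb E|N_i(t)|^2\le\sigma^2 .$$

## III. The ISO Problem

Call $U$ admissible if each $U(t)$ is $\mathcal F_t$-measurable, square integrable and balanced. The benchmark is
$$J^\star=\inf\{J(U):U\text{ admissible}\}. \tag{2}$$
This is the cost of a controller that knows every model and observes every state. The *loss* of a scheme that produces $U$ is $J(U)-J^\star$.

## IV. Key Questions and Goals

1. How small a loss can deterministic price vectors achieve once certainty equivalence fails?
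2. Can the loss be made smaller than any given power of $1/M$, using messages whose length does not grow with $M$?
3. How much must a scheme know about the noises to reach a given power?

The next definition makes the third question precise. An agent is *quadratic* if its costs are polynomials of degree at most two.

**Definition 1.** A scheme is an *$r$-moment scheme* if its dispatch rule is unchanged when the noise laws of quadratic agents are replaced by laws with the same moments up to order $r$. Here the dispatch rule is the map from the state history, and any independent randomization, to $U(t)$.

Such a scheme may use all other data of the problem in any way.

## V. Related Works

The closest works are [1] and its expanded version [2]. They give tree-based schemes for convex agents and the vector scheme for LQG agents. Ma and Kumar [3] study incentives for LQG agents, a question we leave aside.

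Replacing a stochastic multiplier by a simpler price is an established idea in decomposition methods [4]. Séguret et al. [5] use deterministic prices and expected responses for independent convex agents coupled through a smooth penalty. They prove a gap of $O(1/M)$ per agent, which is $O(1)$ in total. Our first scheme combines this kind of response with the repeated clearing of [1].

Repeated solution of a relaxed problem is also well studied [6], [7]. For nondegenerate finite-state restless bandits the relaxation is exponentially accurate, apart from rounding [6]. For degenerate ones with a unique fluid optimum, Yan, Wang and Ying [8] use covariances to obtain a gap of $\tilde O(1/M)$ per arm. In our model the relaxation is generally wrong by a total amount of order one; see (17). A comparison with it therefore cannot establish a vanishing total loss.

Two further ideas are borrowed. The first is that an error in the control is squared in the cost. It underlies the fourth-order accuracy of certainty equivalence for small noise [9], [10], although here no individual noise is small. The second is expansion in powers of $1/M$, which is known for uncontrolled particle systems to all orders [11] and for heterogeneous ones through the first correction [12]. In mean field control of identical particles, [13] gives sharp convergence rates for values, together with convergence of feedbacks.

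Our contribution is to carry the expansion through the constrained optimization at every order, to realize it with polynomially many averages of private quantities, and to prove matching lower bounds.

## VI. Iterative Bidding with Expected Quantities

At time $t$ a price is a vector $\lambda=(\lambda(t),\dots,\lambda(T-1))$. We write $\lambda'$ for this vector without its first entry.

*Bid Update.* Agent $i$ solves its own stochastic control problem as if $\lambda$ were final. Starting from $v_{i,T}=c_{i,T}$, it computes
$$
\begin{aligned}
w_{i,t}(y,\lambda')&=\mathbb E\,v_{i,t+1}(y+N_i(t),\lambda'),\\
\ell_{i,t}(x,u,\lambda)&=c_{i,t}(x,u)+\lambda(t)u+w_{i,t}(A_{i,t}x+B_{i,t}u,\lambda'),\\
v_{i,t}(x,\lambda)&=\min_u\ell_{i,t}(x,u,\lambda).
\end{aligned}
$$
Let $\pi_{i,t}(x,\lambda)$ be the minimizer. The agent bids $d_{i,t}=\nabla_\lambda v_{i,t}$. By the envelope theorem,
$$d_{i,t}(x,\lambda)=\big(\pi_{i,t},\ \nabla_{\lambda'}w_{i,t}(A_{i,t}x+B_{i,t}\pi_{i,t},\lambda')\big). \tag{3}$$
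By induction, the bid lists the expected consumptions at times $t,\dots,T-1$. For a quadratic agent the noise changes $v_{i,t}$ only by a constant, so this is the bid used in [1].

The next assumption is needed only to make constants independent of $T$.

**Assumption 2 (Stability).** For some $\rho\in(0,1)$ and all $i,t,\lambda$, we have $|A_{i,t}|\le\rho$, and the map $x\mapsto A_{i,t}x+B_{i,t}\pi_{i,t}(x,\lambda)$ is $\rho$-Lipschitz.

For scalar states and costs of the form $f(x)+g(u)$, the first condition implies the second. Indeed, the map has derivative $Ag''/(g''+B^2\partial_y^2w)$, and $w$ is convex in $y$.

In this section and the next, $C$ denotes constants that depend only on $(\mu,L,T)$. Under Assumption 2 they depend only on $(\mu,L,\rho)$. For instance, two control sequences applied from the same state with the same noise satisfy
$$\sum_s|\Delta X_i(s)|^2\le C\sum_s|\Delta U_i(s)|^2. \tag{4}$$
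Under Assumption 2 this follows from Young's convolution inequality, with $C=L^2/(1-\rho)^2$.

**Lemma 1.** Each $v=v_{i,t}$ is $C^3$ and convex in $x$, and
$$|D^2v|\le C,\qquad |D^3v|\le C\gamma,\qquad -\nabla^2_\lambda v\succeq I/C .$$
The same holds for $w_{i,t}$.

*Proof.* Drop $i$ and argue backward in time. The function $\ell$ is convex in $(x,u)$ with $\partial_u^2\ell\ge\mu$. The implicit function theorem shows that $\pi$ is $C^2$ and that
$$D\pi=-\frac{D_{(x,\lambda)}\partial_u\ell}{\partial_u^2\ell},\qquad Dv=D_{(x,\lambda)}\ell\qquad\text{at }u=\pi. \tag{5}$$
Hence $v$ is $C^3$ and convex in $x$, with bounded second and third derivatives. This justifies differentiation under the expectation at the next step. The resulting bounds on $D^2v$ and $D\pi$ depend only on $(\mu,L,T)$.

Fix a direction $z=(\xi,\eta)$ in $(x,\lambda)$, and let $\hat z=(\xi,D\pi\,z,\eta)$. Since $D(\partial_u\ell)\hat z=0$, the terms containing $D^2\pi$ cancel, and $D^kv[z]^k=D^k\ell[\hat z]^k$ for $k=2,3$.

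Let $Z(s)=(\dot X(s),\dot U(s))$ be the pathwise derivative of the agent's optimal trajectory in direction $z$, with $Z(T)=\dot X(T)$. Iterating the last identity gives
$$D^2v[z]^2=\mathbb E\sum_{s=t}^TD^2c_s[Z(s)]^2+2\,\mathbb E\sum_{s=t}^{T-1}\eta(s)\dot U(s),\qquad D^3v[z]^3=\mathbb E\sum_{s=t}^TD^3c_s[Z(s)]^3 .$$
The first two bounds follow by polarization once we know that, on every path,
$$\sum_s|Z(s)|^2\le C|z|^2. \tag{6}$$
If $C$ may depend on $T$, this is immediate from the bound on $D\pi$.

Now impose Assumption 2. From $|\nabla_x^2v_t|\le L+\rho^2\sup|\nabla_x^2v_{t+1}|$ we get $|\nabla_x^2v_t|\le L/(1-\rho^2)$. Hence $|\nabla_x\pi_t|\le C$ by (5). For $s>t$, the planned consumption $U(s)$ is therefore a $C\rho^{s-t-1}$-Lipschitz function of $X(t+1)$.

Since $\partial_{\lambda(s)}w_t=\mathbb EU(s)$, formula (5) gives $|\partial_{\lambda(s)}\pi_t|\le C\rho^{s-t}$ for $s\ge t$. With $a_s=\sum_{k\ge s}\rho^{k-s}|\eta(k)|$, we obtain
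$$|\dot X(s+1)|\le\rho|\dot X(s)|+Ca_s,\qquad |\dot U(s)|\le C(|\dot X(s)|+a_s).$$
Two applications of Young's inequality prove (6).

For the third bound, add a deterministic sequence $e$ to the optimal consumption process at price $\lambda$. The expected cost, including payments, is minimal at $e=0$. By (4), its Hessian in $e$ is at most $CI$. Using the perturbed process at price $\lambda+\eta$ gives
$$v(x,\lambda+\eta)\le v(x,\lambda)+\eta\cdot(d(x,\lambda)+e)+C|e|^2/2 .$$
The choice $e=-\eta/C$ proves the bound. All these properties pass to $w$ by taking expectations. ∎

*Price Update.* The ISO uses a fixed gain $0<\alpha\le1/C$ and sets
$$\lambda\leftarrow\lambda+\alpha\langle d_t(x,\lambda)\rangle. \tag{7}$$
As in [2], the old price is not discounted, so fixed points clear the market. By Lemma 1, (7) is a contraction. It converges geometrically to the unique maximizer $p_t(x)$ of $\langle v_t(x,\cdot)\rangle$. Strong concavity and the bound on $D^2v$ give
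$$|\lambda-p_t(x)|\le C|\langle d_t(x,\lambda)\rangle|,\qquad |p_t(x)-p_t(\hat x)|\le C\langle|x-\hat x|\rangle. \tag{8}$$

Let $\bar p_t(y)$ be the maximizer of $\langle w_t(y,\cdot)\rangle$. It satisfies the analogue of (8). By (3),
$$\bar p_t(y)=p_t(x)'\qquad\text{when }y_i=A_{i,t}x_i+B_{i,t}\pi_{i,t}(x_i,p_t(x))\text{ for all }i. \tag{9}$$
The vectors $p_T$ and $\bar p_{T-1}$ are empty.

## VII. The Case of Expected Bids

**Theorem 1.** Under Assumption 1, Algorithm 1 produces an admissible control, and
$$J(U)-J^\star\le \frac{C\,T\gamma^2\sigma^4}{M}.$$
The constant depends only on $(\mu,L,T)$. If Assumption 2 also holds, it depends only on $(\mu,L,\rho)$.

> **Algorithm 1.** At each time $t=0,\dots,T-1$:
> 1. The ISO posts a price vector $\lambda$.
> 2. Each agent bids $d_{i,t}(X_i(t),\lambda)$, and the ISO applies (7). This is repeated to convergence.
> 3. Each agent consumes the first entry of its limiting bid.

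Prices are revised by an amount of order $M^{-1/2}$ from one period to the next, and the agents ignore this when they plan. The proof rests on the fact that the expected effect of a revision on any one agent is only of order $1/M$.

**Lemma 2.** Fix $y$ and put $X=y+N(t)$. For every $i$,
$$\big|\mathbb E\,\nabla_xv_{i,t+1}(X_i,p_{t+1}(X))-\nabla_yw_{i,t}(y_i,\bar p_t(y))\big|\le C\gamma\sigma^2/M .$$

*Proof.* For $t=T-1$ the left side is zero. Otherwise drop the time indices, and put $\bar p=\bar p_t(y)$ and $\delta=p_{t+1}(X)-\bar p$.

The vector $\langle d(X,\bar p)\rangle$ has mean zero. It is an average of independent terms, each $C$-Lipschitz in its own noise. By (8), $\mathbb E|\delta|^2\le C\sigma^2/M$.

Let $\nabla v_j=(\nabla_xv_j,d_j)$ be the full gradient, and let $\Gamma_j=D_\lambda\nabla v_j(X_j,\bar p)$. By Lemma 1, $|\Gamma_j-\mathbb E\Gamma_j|\le C\gamma(|N_j|+\sigma)$.

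Let $\delta^{(j)}$ be the value of $\delta$ when $N_j$ is replaced by zero. It is independent of $\Gamma_j$, and $|\delta-\delta^{(j)}|\le C|N_j|/M$ by (8). Thus
$$\big|\mathbb E[(\Gamma_j-\mathbb E\Gamma_j)\delta]\big|=\big|\mathbb E[(\Gamma_j-\mathbb E\Gamma_j)(\delta-\delta^{(j)})]\big|\le C\gamma\sigma^2/M .$$
Taylor's formula, whose remainder is at most $C\gamma|\delta|^2$, now gives
$$\mathbb E\big[\nabla v_j(X_j,\bar p+\delta)-\nabla v_j(X_j,\bar p)\big]=(\mathbb E\Gamma_j)\,\mathbb E\delta+O(\gamma\sigma^2/M). \tag{10}$$

Average the price components of (10) over $j$. The left side vanishes by the definitions of $p_{t+1}$ and $\bar p$. The matrix multiplying $\mathbb E\delta$ is at most $-I/C$. Hence $|\mathbb E\delta|\le C\gamma\sigma^2/M$. The state components of (10), with $j=i$, give the claim. ∎

*Proof of Theorem 1.* The first entries of the limiting bids sum to zero, and the feedback is Lipschitz. So $U$ is admissible. Let $q(t)$ be the first entry of $p_t(X(t))$, and set
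$$P_i(t)=\nabla_xv_{i,t}(X_i(t),p_t(X(t))),\qquad R_i(t)=\nabla_yw_{i,t}\big(A_{i,t}X_i(t)+B_{i,t}U_i(t),\,p_t(X(t))'\big).$$
Along the trajectory, the envelope and first-order conditions read
$$\nabla_xc_{i,t}=P_i(t)-A_{i,t}^\top R_i(t),\qquad \partial_uc_{i,t}=-q(t)-B_{i,t}^\top R_i(t),\qquad\nabla c_{i,T}=P_i(T).$$
Put $e_i(t)=\mathbb E[P_i(t+1)\mid\mathcal F_t]-R_i(t)$. By (9) and Lemma 2, $|e_i(t)|\le C\gamma\sigma^2/M$.

Let $U+\Delta U$ be any admissible control. Then $\Delta X_i(0)=0$, and $\Delta X_i(t+1)=A_{i,t}\Delta X_i(t)+B_{i,t}\Delta U_i(t)$ is $\mathcal F_t$-measurable. Convexity and summation by parts give
$$J(U+\Delta U)-J(U)\ge\mathbb E\sum_{i}\sum_{t<T}\Big[e_i(t)\cdot\Delta X_i(t+1)-q(t)\Delta U_i(t)+\frac\mu2\Delta U_i(t)^2\Big].$$
The middle terms sum to zero because both controls are balanced. By (4) and completion of the square, the remainder is at least
$$-C\sum_{i,t}\mathbb E|e_i(t)|^2\ge-C\,MT\,(\gamma\sigma^2/M)^2 .$$
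Taking the infimum over $\Delta U$ finishes the proof. ∎

It matters that each agent plans with its own noise. Take $T=1$. Give half of the agents the cost $u^2/2$, and the other half the cost $u^2/2+f(u+N)$, where $N=\pm1$ with equal probability and $f(x)=(x^2+\sin x-x)/2$.

Since $f'(0)=0$, noise-free bidding dispatches zero to everyone. But $\mathbb Ef'(N)=(\cos1-1)/2\ne0$. A fixed small transfer per agent between the two halves therefore saves an amount proportional to $M$.

## VIII. The Case of Cumulant Bids

**Assumption 3.** The costs are $C^\infty$. For every $k\ge3$ there is $L_k$ such that $|D^kc_{i,t}|\le L_k$ and $\mathbb E|N_i(t)|^k\le L_k$ for all $i,t$.

**Theorem 2.** Let Assumptions 1 and 3 hold, and let $r\ge1$ be an integer. With the features and corrections constructed below, Algorithm 2 produces an admissible control, and
$$J(U)-J^\star\le C\,M^{1-2r}.$$
The constant depends on $r,n,T$ and the constants in the assumptions, but not on $M$ or the initial states. The message in Step 2 has at most $(n+T)^{b_r}$ real entries, where $b_r$ depends only on $r$. The algorithm is an $r$-moment scheme.

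> **Algorithm 2.** At each time $t=0,\dots,T-1$:
> 1. Find $p=p_t(X(t))$ as in Algorithm 1.
> 2. Each agent reports a prescribed list of features of its own model, evaluated at $(X_i(t),p)$.
> 3. The ISO announces $M$ and the averages of these reports.
> 4. Each agent computes its corrections $u_i^1,\dots,u_i^{r-1}$ and consumes
> $$U_i(t)=\pi_{i,t}(X_i(t),p)+\sum_{k=1}^{r-1}M^{-k}u_i^k .$$

We prove the theorem by expanding the centralized dynamic program in $\varepsilon=1/M$. In this section constants may depend on the order of the expansion and on the parameters named in Theorem 2. All estimates are uniform in $M$ and in the states.

Write $y_i(u)=A_{i,t}x_i+B_{i,t}u_i$. The dynamic program, normalized per agent, is $V_T=\langle c_T\rangle$ and
$$W_t(y)=\mathbb EV_{t+1}(y+N(t)),\qquad Q_t(x,u)=\langle c_t(x,u)\rangle+W_t(y(u)),\qquad V_t(x)=\inf_{\langle u\rangle=0}Q_t(x,u).$$
The leading terms of the expansions will be
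$$V_t^0(x)=\max_\lambda\langle v_t(x,\lambda)\rangle,\qquad W_t^0(y)=\max_{\lambda'}\langle w_t(y,\lambda')\rangle .$$

### A. Features, statistics and corrections

Under Assumption 3, repeated differentiation of (5) bounds every derivative of $v,w,\ell$ of order at least two. It also bounds every derivative of $\pi$ of order at least one.

A *feature* is a family $\varphi=(\varphi_i)$ of scalar functions of $(x,\lambda)$ or of $(y,\lambda')$, which every agent forms from its own model by the same rule. The basic features are:

- the entries of $B$;
- the partial derivatives of $v$ and $w$ of order at least two;
- the partial derivatives of $\ell$ of order at least two, and $1/\partial_u^2\ell$, evaluated at $u=\pi$.

Further features are formed by the following operations:

- products and partial derivatives;
- the substitution $y=Ax+B\pi(x,\lambda)$;
- the expectation $\varphi\mapsto\mathbb E\varphi(y+N,\lambda')$;
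- joint cumulants, of order at least two, of features and bid components evaluated at $(y+N,\lambda')$.

Every feature is bounded, and so is each of its derivatives. For the last operation, note that these cumulants are invariant under shifts. We may therefore replace $d(y+N,\lambda')$ by $d(y+N,\lambda')-d(y,\lambda')$. This difference and its derivatives are bounded by $C|N|$.

A *statistic* is a function
$$f(x)=\Psi\big(\langle\varphi(x,p_t(x))\rangle\big),$$
where $\varphi=(\varphi^a)$ is a finite list of features. The function $\Psi$ is a polynomial in its arguments and in the entries of inverses $\langle H\rangle^{-1}$, where each $H$ is a symmetric matrix of listed features with $H_i\succeq I/C$ everywhere. The coefficients of $\Psi$ do not depend on the agents or on $M$.

The arguments of $\Psi$ stay in a compact convex set on which these matrices are uniformly positive definite. All derivatives of $\Psi$ are bounded on that set, and they have the same form as $\Psi$. A *statistic of $y$* is defined in the same way, with $(y,\bar p_t(y))$ in place of $(x,p_t(x))$.

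A *correction* is a family whose $i$th member is a finite sum of products $\varphi_i(x_i,p_t(x))f(x)$ of a feature and a statistic. Corrections are bounded and closed under products, and the average of a correction is a statistic. An agent can evaluate its own member from the announced averages.

For a statistic of $y$, implicit differentiation of $\langle\nabla_{\lambda'}w(y,\bar p)\rangle=0$ gives
$$M\nabla_{y_i}f=\sum_a\partial_a\Psi\,\Big[\nabla_y\varphi_i^a+(\nabla_y\nabla_{\lambda'}w_i)\,\bar H^{-1}\langle\nabla_{\lambda'}\varphi^a\rangle\Big],\qquad\bar H=-\langle\nabla^2_{\lambda'}w\rangle. \tag{11}$$

### B. Averaging over the noise

**Lemma 3.** Let $f$ be either $V^0_{t+1}$ or a statistic at time $t+1$. There are statistics $f^{[k]}$ of $y$, for $k\ge1$, such that for every $K\ge1$,
$$\mathbb Ef(y+N(t))=\sum_{k=0}^{K-1}\varepsilon^kf^{[k]}(y)+O(\varepsilon^K).$$
In the first case $f^{[0]}=W^0_t$. In the second, $f^{[0]}$ is obtained from $f$ by replacing each feature with its expectation. Forming $f^{[k]}$ from $f$ requires cumulants of order at most $k+1$.

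*Proof.* Put $X=y+N(t)$, $\bar p=\bar p_t(y)$ and $\delta=p_{t+1}(X)-\bar p$. Let $\psi$ list the components of $d_{t+1}$ and the features of $f$, if any. For multi-indices $|\beta|<2K$, define
$$a_\beta=\langle\mathbb E\,\partial_\lambda^\beta\psi(X,\bar p)\rangle,\qquad\zeta_\beta=\langle\partial_\lambda^\beta\psi(X,\bar p)\rangle-a_\beta .$$
Let $\zeta$ collect all the $\zeta_\beta$. A superscript $d$ selects the bid components. Then $a_0^d=0$, and (8) gives $|\delta|\le C|\zeta|$. For $0\le s\le1$, Taylor's formula gives
$$\langle\psi(X,\bar p+s\delta)\rangle=\sum_{|\beta|<2K}(a_\beta+\zeta_\beta)\frac{(s\delta)^\beta}{\beta!}+O(|\zeta|^{2K}). \tag{12}$$
At $s=1$ the bid components vanish, so
$$\delta=\bar H^{-1}\Big[\zeta_0^d+\sum_{1\le|\beta|<2K}\zeta^d_\beta\frac{\delta^\beta}{\beta!}+\sum_{2\le|\beta|<2K}a^d_\beta\frac{\delta^\beta}{\beta!}\Big]+O(|\zeta|^{2K}).$$

Suppose first that $|\zeta|\le1$. Both sums are at least quadratic in $(\zeta,\delta)$. Substituting a polynomial approximation of $\delta$ with error $O(|\zeta|^j)$, where $1\le j<2K$, therefore gives one with error $O(|\zeta|^{j+1})$. Starting from zero, we obtain a polynomial in $\zeta$ that equals $\delta$ up to $O(|\zeta|^{2K})$. Its coefficients are statistics of $y$, and its constant term is zero.

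If $f$ is a statistic, insert this polynomial into (12) and expand $\Psi$ about the expected features. This yields
$$f(X)=P(\zeta)+O(|\zeta|^{2K}), \tag{13}$$
where $\deg P<2K$, the coefficients of $P$ are statistics of $y$, and $P(0)=f^{[0]}(y)$.

If $f=V^0_{t+1}$, apply the same substitution to
$$f(X)-\langle v_{t+1}(X,\bar p)\rangle=\int_0^1\langle d_{t+1}(X,\bar p+s\delta)\rangle\cdot\delta\,ds .$$
This difference is $O(|\zeta|^2)$ and has an expansion (13) with $P(0)=0$. The subtracted term has expectation $W_t^0(y)$.

In both cases the remainder estimate also holds for $|\zeta|>1$, because the expanded quantity and $P(\zeta)$ are then each $O(|\zeta|^{2K})$. The terms of $P$ of degree $j$ involve only $|\beta|\le j$, and they do not change when $K$ is increased.

Each coordinate of $\zeta$ is an average of independent centered variables. Cumulants add over independent summands, so the moment–cumulant formula gives, for any $j$ coordinates,
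$$\mathbb E[\zeta^{(1)}\cdots\zeta^{(j)}]=\sum_{\mathcal P}\ \prod_{S\in\mathcal P}\varepsilon^{|S|-1}\langle\kappa_S\rangle .$$
Here $\mathcal P$ ranges over the partitions of $\{1,\dots,j\}$ without singletons. The feature $\kappa_S$ is the joint cumulant of the single-agent variables indexed by $S$.

Every power of $\varepsilon$ in this sum is at least $j/2$. In particular, $\mathbb E|\zeta|^{2K}=O(\varepsilon^K)$. The power $\varepsilon^k$ arises only from $j\le2k$ and from blocks of size at most $k+1$. Taking expectations in (13) and collecting powers proves the lemma. ∎

### C. Clearing the market

**Lemma 4.** Suppose that $W_t=\sum_{k<K}\varepsilon^kW_t^k+O(\varepsilon^K)$, where $W_t^k$ is a statistic of $y$ for $k\ge1$. Put $u_i^0=\pi_{i,t}(x_i,p_t(x))$. Then there are statistics $V_t^k$ and balanced corrections $u^k$, for $1\le k<K$, such that
$$V_t=\sum_{k<K}\varepsilon^kV_t^k+O(\varepsilon^K).$$
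Moreover, with $\tilde u=\sum_{k<K}\varepsilon^ku^k$, every balanced $u$ satisfies
$$Q_t(x,u)-V_t(x)\le C\|u-\tilde u\|^2+C\varepsilon^K. \tag{14}$$
The correction $u^k$ is built from basic features and $W_t^1,\dots,W_t^k$. The statistic $V_t^k$ is $W_t^k(y(u^0))$ plus a statistic built from basic features and $W_t^1,\dots,W_t^{k-1}$.

*Proof.* Fix $x$ and drop $t$.

*Step 1: solving the optimality conditions order by order.* Take formula (11) for $W^k$ at $y=y(u)$, replace $\bar p(y)$ by a free variable $\lambda'$, and multiply by $B_i^\top$. Call the result $g_i^k(u,\lambda)$. For a parameter $\theta\in[0,1]$, consider the system
$$\partial_u\ell_i(x_i,u_i,\lambda)+\sum_{k=1}^{K-1}\theta^kg_i^k(u,\lambda)=0\quad(1\le i\le M),\qquad\langle\nabla_\lambda\ell(x,u,\lambda)\rangle=0. \tag{15}$$
At $\theta=0$ it is solved by $u^0$ and $\lambda^0=p_t(x)$. At that point let $h_i=\partial_u^2\ell_i$ and $b_i=\nabla_\lambda\partial_u\ell_i$.

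Substitute $u_\theta=\sum_{k<K}\theta^ku^k$ and $\lambda_\theta=\sum_{k<K}\theta^k\lambda^k$ into (15). The coefficient of $\theta^k$ vanishes exactly when
$$h_iu_i^k+b_i\cdot\lambda^k=-s_i^k,\qquad\langle bu^k\rangle+\langle\nabla_\lambda^2\ell\rangle\lambda^k=-S^k .$$
Here $s^k$ and $S^k$ collect the terms that involve only $u^j,\lambda^j$ with $j<k$. By the chain rule and induction, $s^k$ is a correction and $S^k$ is a vector of statistics. They involve $g^j$ only for $j\le k$.

By (5) and Lemma 1,
$$H:=\langle bb^\top/h-\nabla_\lambda^2\ell\rangle=-\langle\nabla_\lambda^2v\rangle\succeq I/C .$$
The linear system therefore has the solution
$$\lambda^k=H^{-1}\big(S^k-\langle bs^k/h\rangle\big),\qquad u_i^k=-(s_i^k+b_i\cdot\lambda^k)/h_i .$$
Thus $\lambda^k$ is a vector of statistics and $u^k$ is a correction, which continues the induction.

The first component of the last equation in (15) is the linear equation $\langle u\rangle=0$. Hence every $u^k$ is exactly balanced.

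*Step 2: near optimality.* Along $(u_\theta,\lambda_\theta)$, the left sides of (15) have bounded $K$th derivatives in $\theta$, and their lower Taylor coefficients vanish. At $\theta=\varepsilon$ they are therefore $O(\varepsilon^K)$, uniformly in $i$. The analogue of (8) gives
$$|\lambda_\varepsilon'-\bar p(y(\tilde u))|\le C\varepsilon^K .$$

Let $\tilde Q(u)=\langle c(x,u)\rangle+\sum_{k<K}\varepsilon^kW^k(y(u))$. Take gradients for the inner product of $\|\cdot\|$, so that their components are $M\partial_{u_i}$. By the preceding estimates, the gradient of $\tilde Q$ at $\tilde u$ is a constant vector plus $O(\varepsilon^K)$. Constant vectors are orthogonal to balanced ones.

The function $Q^0(u)=\langle c(x,u)\rangle+W^0(y(u))$ is $\mu$-strongly convex, since $W^0$ is a maximum of convex functions. The gradients of $Q^0$ and of each $W^k(y(u))$ are $C$-Lipschitz in $\|\cdot\|$. This follows from $M\nabla_{y_i}W^0=\nabla_yw_i(y_i,\bar p(y))$, from (11), and from the Lipschitz bound on $\bar p$.

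Consequently $\tilde Q$ is $(\mu/2)$-strongly convex when $\varepsilon$ is below a constant $\varepsilon_0>0$. For such $\varepsilon$ and all balanced $u$,
$$-C\varepsilon^{K}\le\tilde Q(u)-\tilde Q(\tilde u)\le C\|u-\tilde u\|^2+C\varepsilon^{K}. \tag{16}$$
The upper bound does not use convexity, so it holds for all $\varepsilon\le1$. For $\varepsilon\ge\varepsilon_0$ the lower bound holds after enlarging $C$. Indeed, $\tilde Q-Q^0$ and $\tilde u-u^0$ are bounded, and $u^0$ minimizes $Q^0$ over balanced vectors.

Since $Q=\tilde Q+O(\varepsilon^K)$, inequality (16) proves (14). It also shows that $V(x)=\tilde Q(\tilde u)+O(\varepsilon^K)$.

*Step 3: expanding the value.* Write $W^k(y;\lambda')$ for the formula of $W^k$ with the price left free. By Step 2 and balance, $\tilde Q(\tilde u)=F(\varepsilon)+O(\varepsilon^K)$, where
$$F(\theta)=\langle\ell(x,u_\theta,\lambda_\theta)\rangle+\sum_{k=1}^{K-1}\theta^kW^k(y(u_\theta);\lambda_\theta').$$
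We have $F(0)=V^0(x)$, and $F^{(K)}$ is bounded. Let $V^k$ be the $k$th Taylor coefficient of $F$.

At $\theta=0$, every $\partial_u\ell_i$ vanishes, and so does $\langle\nabla_\lambda\ell\rangle$. The first term of $F$ therefore contributes to $V^k$ only through derivatives of $\ell$ of order at least two, and only through $u^j,\lambda^j$ with $j<k$. The sum contributes $W^k(y(u^0))$, by (9), together with terms involving only lower orders. So $V^k$ is a statistic of the stated form. ∎

### D. Proof of Theorem 2

*Loss.* Take $K=2r$. Start from $V_T=V_T^0$ and proceed backward. Given the expansion of $V_{t+1}$, Lemma 3 gives that of $W_t$, with
$$W_t^k=\sum_{j=0}^k(V_{t+1}^j)^{[k-j]} .$$
Lemma 4 then gives the expansion of $V_t$ and the corrections at time $t$. In Step 2 of Algorithm 2, the agents report the features whose averages occur in $u^1,\dots,u^{r-1}$.

The resulting dispatch is balanced. It differs from a Lipschitz feedback by a bounded amount, so it is admissible. It also differs from $\tilde u$ by $O(\varepsilon^r)$. By (14), $Q_t-V_t\le C\varepsilon^{2r}$ at every state.

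Each $V_t=V_t^0+O(1)$ is convex and has at most quadratic growth. For every admissible control, telescoping therefore gives
$$J(U)=MV_0(X(0))+M\sum_{t<T}\mathbb E\big[Q_t(X(t),U(t))-V_t(X(t))\big].$$
The summands are nonnegative, so $J^\star\ge MV_0(X(0))$. The loss of Algorithm 2 is thus at most $CM\varepsilon^{2r}=CM^{1-2r}$.

*Message length.* Let $m_{t,k}$ be the number of features in $V_t^k$, for $k\ge1$. Then $m_{T,k}=0$. By Lemmas 3 and 4, the features of $V_t^k$ are of two kinds.

Those of the first kind come from $V^k_{t+1}$. Each feature of that statistic undergoes one expectation and one substitution, and so produces exactly one feature.

Those of the second kind are formed from basic features, bid components, and features of $V_{t+1}^j$ with $1\le j<k$. They arise in Taylor coefficients of order at most $2k$. The number of derivatives, products, expectations, cumulants and substitutions used to form any one of them is therefore bounded in terms of $k$ alone. Sums over coordinates belong to $\Psi$ and are not part of an individual feature.

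Each derivative is taken in one of at most $n+T+1$ coordinates. Counting the possible expressions gives, for some $a_k$ depending only on $k$,
$$m_{t,k}\le m_{t+1,k}+\Big(n+T+\sum_{1\le j<k}m_{t+1,j}\Big)^{a_k}.$$
Summing over $t$ and inducting on $k$ bounds $m_{t,k}$ by a power of $n+T$ whose exponent depends only on $k$. The features in $u^k$ are formed by boundedly many operations from the same ingredients, now with $j\le k$. Their number has a bound of the same form.

*Moments.* For a quadratic agent, the bid is affine and the basic features are constants. None of them depends on the noise laws. By induction every feature of such an agent is a constant, and the laws enter only through cumulants of the affine bids. The corrections $u^1,\dots,u^{r-1}$ use cumulants of order at most $r$. Hence Algorithm 2 is an $r$-moment scheme. ∎

The first coefficient shows what the agents report. The quadratic term in Lemma 3 for $V^0$ is $\frac12(\zeta_0^d)^\top\bar H^{-1}\zeta_0^d$, which gives
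$$V_t^1=\frac12\sum_{s=t+1}^{T-1}\operatorname{tr}\big(\langle H_s\rangle^{-1}\langle\Sigma_s\rangle\big). \tag{17}$$
Here $H_{i,s}=-\mathbb E\nabla_\lambda^2v_{i,s}$ is the expected price sensitivity of agent $i$'s bid at time $s$, and $\Sigma_{i,s}=\mathbb E\operatorname{Cov}(d_{i,s}\mid X_i(s-1))$. Both are computed along the agent's own plan at the price $p_t(x)$.

Theorem 2 does not require infinitely many bidding rounds. Stop (7) once $|\langle d\rangle|\le M^{-r}$, evaluate the dispatch at the current price, and subtract its average to restore balance. The dispatch formula is Lipschitz in the price, so by (8) the result is within $O(M^{-r})$ of $\tilde u$. Inequality (14) gives the same loss bound. If the initial average imbalance has norm $D$, this takes $O(1+\log M+\log(1+D))$ rounds.

## IX. A Matching Lower Bound

**Theorem 3.** Let $r\ge1$, let $M$ and $T$ be even, and let $\gamma,\sigma\in(0,1]$. For every $r$-moment scheme that produces admissible controls, there is a system with scalar states on which
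$$J(U)-J^\star\ge c_r\,T\gamma^2\sigma^{2r+2}M^{1-2r},$$
where $c_r>0$ depends only on $r$. The system satisfies Assumption 1 with $\mu=1/2$, $L=3$ and the given $\gamma,\sigma$. It satisfies Assumptions 2 and 3 with constants independent of $M,T,r,\gamma,\sigma$.

The proof is a two-point argument with matched moments, a standard device in statistical lower bounds.

*Proof.* Put $m=M/2$.

*Two noise laws.* Let $\xi_1,\dots,\xi_{r+1}$ be uniform random signs. Let $\nu_\pm$ be the law of $\frac{\sigma}{r+1}\sum_j\xi_j$ conditional on $\prod_j\xi_j=\pm1$. The conditional densities of the signs are $1\pm\prod_j\xi_j$. Hence the two laws have mean zero, are supported in $[-\sigma,\sigma]$, and share their first $r$ moments.

Let $\bar N$ be the average of $m$ independent samples. Put $\tau=\sigma/((r+1)m)$ and $\omega=(\mathrm i\tan\tau)^{r+1}$. Then
$$\mathbb E_\pm e^{\mathrm i\bar N}=(\cos\tau)^{m(r+1)}(1\pm\omega)^m .$$
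We have $(\cos\tau)^{m(r+1)}\ge1-m(r+1)\tau^2/2\ge3/4$. Also $m|\omega|\le1$, so the binomial theorem gives
$$|(1+\omega)^m-(1-\omega)^m|\ge2m|\omega|-2\big(\sinh(m|\omega|)-m|\omega|\big)\ge m|\omega| .$$
Therefore
$$\Delta:=\big|\mathbb E_+e^{\mathrm i\bar N}-\mathbb E_-e^{\mathrm i\bar N}\big|\ge\frac34\Big(\frac\sigma{r+1}\Big)^{r+1}m^{-r}. \tag{18}$$
Choose $\phi$ so that the two numbers $\mathbb E_\pm\cos(\phi-\bar N)$ differ by $\Delta$. Put $\kappa=\mathbb E_+\cos(\phi-\bar N)$ and $a=\gamma/13$.

*The system.* All matrices $A_{i,t}$, initial states and terminal costs are zero. At even times every agent has cost $u^2/2$. At odd times $B_{i,t}$ and the noises are zero. There are two groups of $m$ agents.

- *Loads* have $B=0$. At time $2k$ their noises have law $\nu_{e_k}$, where $e_k\in\{+,-\}$. Their cost at odd times is $(u-x)^2/2+x^2/2$. These agents are quadratic.
- *Flexible agents* have no noise, and have $B=1$ at even times. Their cost at odd times is
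$$c(x,u)=\tfrac12(x^2+u^2)+a\sin x\,\big(\cos(2u+\phi)-\kappa\big).$$

The $j$th derivative of the last term has norm at most $a(5^{j/2}+1)$. This is below $1/2$ for $j=2$ and below $\gamma$ for $j=3$. Assumptions 1 and 3 follow. The maps in Assumption 2 are constant in $x$.

*Reduction to one variable.* The blocks $\{2k,2k+1\}$ do not interact. In a given block, let $z$ and $s$ be the average consumptions of the flexible agents at its two times. By balance, the loads have averages $-z$ and $-s$.

Leave out the uncontrollable terms $x^2/2$ of the loads. By Jensen's inequality, the remaining cost of the block is at least
$$m\big[z^2+c(z,s)+(s+\bar N)^2/2\big].$$
Equality holds when every flexible agent consumes $z$ and then $s$, while load $i$ consumes $-z$ and then $N_i-\bar N-s$. Define
$$F_\pm(z)=z^2+\mathbb E_\pm\min_s\big[c(z,s)+(s+\bar N)^2/2\big].$$
Since $z$ is chosen before the noise is seen, the loss in block $k$ is at least $m\,\mathbb E[F_{e_k}(z)-\min F_{e_k}]$.

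Partial minimization preserves convexity and does not increase the second derivative in $z$. Hence $2\le F_\pm''\le4$. At $z=0$ the inner minimizer is $s=-\bar N/2$, so
$$F_\pm'(0)=a\big(\mathbb E_\pm\cos(\phi-\bar N)-\kappa\big).$$
The minimizers of $F_\pm$ thus satisfy $z_+=0$ and $|z_-|\ge a\Delta/4$. For every $z$,
$$\frac12\sum_\pm\big(F_\pm(z)-\min F_\pm\big)\ge\frac{z^2+(z-z_-)^2}{2}\ge\frac{a^2\Delta^2}{64}.$$

*Averaging over systems.* Choose the signs $e_k$ independently and uniformly. An $r$-moment scheme has the same dispatch rule for all choices. The history up to time $2k$ is independent of $e_k$, and hence so is the value of $z$ in block $k$.

The loss averaged over the signs is therefore at least $(T/2)\,m\,a^2\Delta^2/64$. Some choice of signs has at least this loss, and (18) completes the proof. ∎

A quadratic agent's bid function does not depend on its noise laws. So any scheme that learns about the agents only from their expected bids at deterministic prices is a $1$-moment scheme. Additional bidding rounds or a different price update cannot improve the worst-case order $1/M$ of Theorem 1.

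## X. Concluding Remarks

For agents with linear dynamics, independent noises and smooth convex costs that are strongly convex in the control, the vector messages of [1] suffice for a total loss of order $1/M$. With bounds on all higher derivatives and moments, each further order of cumulants gains a factor $M^{-2}$. No scheme restricted to the same moments has a better worst-case exponent. The ISO needs only averages, and no agent needs the noise law of another.

The results have several limits. For nonquadratic costs they give a vanishing loss, not exact optimality. They do not cover common noise, hard capacity limits or strategic bidding. We count communication and not the work an agent spends on its own dynamic program. For $r\ge2$ we have not determined how the constant in the loss bound grows with $T$.
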